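\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\DNF}{\operatorname{DNF}}
\newcommand{\NF}{\operatorname{NF}}
\newcommand{\AECR}{\operatorname{AECR}}

\title{Random Order and Independent Sampling Differ by a Constant Number of Bins
for Dual Next-Fit and Next-Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Order and Independent Sampling}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A list of $N$ items for bin covering or bin packing can be turned into a random
input by shuffling it or by drawing $N$ independent samples from it. Fischer and
R\"oglin showed that the expected numbers of bins that Dual Next-Fit covers on
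these two inputs differ by $O(N^{2/3})$. We ask how large the difference really
is. For the optimal solution it can be of order $\sqrt N$.

We prove that for Dual Next-Fit the difference is less than three bins, for every
list. For the bin packing algorithm Next-Fit it is also bounded by an absolute
constant. The first result rests on a renewal theorem for random permutations. If
bins are closed according to any monotone rule under which the full list closes a
bin, and the first bin receives $T_1$ items, then the expected number of closed
bins is within one of $(N+1)/\E[T_1]$. This error of one is best possible.
\end{abstract}

\section{Introduction}

In \emph{bin covering}, items with sizes in $[0,1]$ are to be distributed so that
as many bins as possible receive total size at least $1$. In \emph{bin packing},
they are to be put into as few bins of capacity $1$ as possible. Each problem has
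a natural online algorithm with a single open bin. \textsc{Dual Next-Fit} ($\DNF$)
closes its bin as soon as the level reaches $1$. \textsc{Next-Fit} ($\NF$) closes
its bin when an item does not fit, and starts the next bin with that item.

These algorithms have been studied on two kinds of random input. With independent
item sizes, the level of the open bin is a Markov chain and renewal theory
applies. With an adversarial list in random order, these tools are lost. Fischer
and R\"oglin~\cite{FR16} linked the two settings list by list: shuffling $N$ items
and sampling $N$ times from them give the same expected value of $\DNF$ up to
$O(N^{2/3})$. Since a bin may hold arbitrarily many items, this error can exceed
the number of bins.

We ask what the true error is. A natural guess is $\sqrt N$, or the square root of
the number of bins. The composition of a sample fluctuates by that much, and the
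expected optimum can lose $\Omega(\sqrt N)$ bins as a result. We show that for
both algorithms the error is bounded by a constant that does not depend on the
list.

\subsection{Performance Measures}

Let $L$ be a list of $N$ items. The distribution $F$ \emph{induced} by $L$ is that
of the size of a uniformly chosen item. We write $I_n(F)$ for $n$ independent
samples from $F$ and $\sigma(L)$ for $L$ in uniformly random order. Let $\DNF(w)$
be the number of bins covered on input $w$, $\NF(w)$ the number of bins used, and
$\OPT(w)$ the optimum for bin covering.

\begin{definition}
The \emph{replacement gap} of an algorithm $A$ on $L$ is
\[
\operatorname{gap}(A,L)=\E[A(\sigma(L))]-\E[A(I_N(F))].
\]
\end{definition}

The \emph{asymptotic expected competitive ratio} $\AECR(\DNF)$ is the infimum of
$\lim_n \E[\DNF(I_n(F))]/\E[\OPT(I_n(F))]$ over all induced distributions $F$.

\subsection{Related Work}

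Random-order analysis was introduced by Kenyon~\cite{Kenyon} for bin packing and
by Christ et al.~\cite{CFL} for bin covering. Coffman et al.~\cite{CCRZ} proved
that $\NF$ has random-order ratio $2$. They asked whether many shuffled copies of
a list always behave like independent samples in the limit. The $O(N^{2/3})$ bound
of Fischer and R\"oglin~\cite{FR16}, which is the closest result to ours, answers
this for $\DNF$, and they remark that it adapts to $\NF$. They later showed that
the random-order ratio of $\DNF$ exceeds $1/2$~\cite{FR18}, and Fischer's
thesis~\cite{Fischer} continues the study of the two models. Recently,
Darmasubramanian et al.~\cite{DJKS} gave a bin packing algorithm with asymptotic
ratio $1$ in both models. To our knowledge, no earlier comparison of the models
for $\DNF$ or $\NF$ has a bounded additive error.

Sampling without replacement also appears in renewal theory. Neyman~\cite{Neyman}
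studied which item crosses a single barrier. Kahn et al.~\cite{KLW} compared the
probabilities, with and without replacement, that partial sums of positive
integers hit a target of size $o(\sqrt N)$. Our Theorem~\ref{thm:first} is a
finite-population analogue of the classical bounds $t/\mu-1\le M(t)\le t/\mu$ on
the renewal function of independent lifetimes with mean $\mu$ that are new better
than used in expectation~\cite{BP}. Lemma~\ref{lem:tail} adapts a standard
argument from that theory. The marking of bins in Section~\ref{sec:nf} is modelled
on the splitting technique for Markov chains~\cite{AN,Nummelin}.

\subsection{Definitions and Notation}

We number the items so that their sizes satisfy $1\ge x_1\ge\dots\ge x_N\ge0$, and
we identify an item with its number. Thus $[k]=\{1,\dots,k\}$ consists of the $k$
largest items. The total size of a set or sequence $w$ is $s(w)$, and we assume
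$s(L)>0$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We generate $\sigma(L)$ by independent uniform arrival times $U_i\in(0,1]$ and put
$A_t=\{i:U_i\le t\}$. The $N+1$ spacings into which these times cut $(0,1]$ are
exchangeable and independent of the order. Let $\mathcal F_t$ be the history up to
time $t$. Given the history up to a stopping time $\tau$, the outstanding items
arrive at independent uniform times in $(\tau,1]$. In particular, an outstanding
item arrives at rate $1/(1-t)$. The \emph{window} $(t,t+a]$ records which items
arrive in this interval, together with their offsets $U_i-t$.

\subsection{Outline and Our Results}

Section~\ref{sec:basic} contains examples and two estimates. We then prove the
following results.
\begin{itemize}
\item Consider a monotone rule for closing bins under which the full list closes a
bin, and let $T_1$ be the number of items in the first bin. In random order, the
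expected number of closed bins is within $1$ of $(N+1)/\E[T_1]$, and this is tight
(Section~\ref{sec:first}).
\item Every list satisfies $|\operatorname{gap}(\DNF,L)|<3$ and
$\E[\DNF(\sigma(L))]>\AECR(\DNF)\cdot\OPT(L)-3$ (Section~\ref{sec:dnf}). So every
guarantee for independent items holds for every finite list in random order, at a
cost of three bins.
\item Every list satisfies $|\operatorname{gap}(\NF,L)|=O(1)$
(Section~\ref{sec:nf}). This needs a different argument, because $\NF$ does not
restart from an empty bin.
\end{itemize}
Section~\ref{sec:concl} lists open problems. Appendix~\ref{app} states three known
inequalities that we use.

\section{Basic Statements}\label{sec:basic}

We begin with three examples that delimit what can be proved.

\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] For every $k\ge1$ there are lists with $\OPT(L)=k$ and
$\operatorname{gap}(\DNF,L)$ arbitrarily close to $1/2$.
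\item[(b)] There are lists with $\operatorname{gap}(\OPT,L)=\Omega(\sqrt N)$.
\item[(c)] If sizes are vectors, the gap of $\NF$ can have absolute value
$\Omega(\sqrt N)$.
\end{enumerate}
\end{observation}

\begin{proof}
(a) Let $2k$ divide $N$, and take $N/2$ items of size $2k/N$ and $N/2$ of size
$0$. Every order gives $k$ bins. A sample gives $k$ or $k-1$ bins, each with
probability tending to $1/2$ as $N\to\infty$.

(b) Take $N/2$ items of each of the sizes $N^{-2}$ and $1-N^{-2}$. Then
$\OPT(L)=N/2$. A sample with $X$ large items covers at most $\min\{X,N/2\}$ bins.

(c) The $N$ unit vectors of $\mathbb R^N$ fit into one bin. In a sample, a
repetition forces a new bin after $O(\sqrt N)$ items on average. \qed
\end{proof}

Part (c) shows that the linear order of the sizes matters. We exploit it through
summation by parts. Fix $t$ and let $Z_k=|A_t\cap[k]|-tk$ for $0\le k\le N$. If
$q_1\ge\dots\ge q_N\ge q_{N+1}=0$, then
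\begin{equation}\label{eq:abel}
\sum_{i\in A_t}q_i-t\sum_{i=1}^Nq_i=\sum_{k=1}^N(q_k-q_{k+1})Z_k .
\end{equation}
The weights $q_k-q_{k+1}$ are non-negative, they sum to $q_1$, and
$\sum_kk(q_k-q_{k+1})=\sum_iq_i$. The next lemma therefore controls
\eqref{eq:abel} even if $q$ depends on $A_t$.

\begin{lemma}\label{lem:Z}
For all $\lambda,H>0$,
\[
\E\Big[\max_k\,(Z_k-\lambda k)\Big]\le\frac{t(1-t)}{2\lambda}
\qquad\text{and}\qquad
\E\Big[\max_k\frac{Z_k^2}{(k+H)^2}\Big]\le\frac{16t}{H}.
\]
\end{lemma}

\begin{proof}
The sequence $(Z_k)$ is a centred random walk with step variance $t(1-t)$. The
first bound is Kingman's inequality. By Doob's $L^2$ inequality, the indices with
$2^jH\le k+H<2^{j+1}H$ contribute at most $4t\cdot2^{j+1}H/(2^jH)^2$ to the second
expectation. Now sum over $j\ge0$. \qed
\end{proof}

The second estimate says that the past has little influence on a later window. Its
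first assertion is a standard property of exchangeable processes~\cite{Kallenberg}.

\begin{lemma}\label{lem:window}
Let $f$ be a bounded function of a window of length $a\le1/4$, and let $f_t$ be
its value on $(t,t+a]$. Then $\E[f_\tau]=\E[f_0]$ for every stopping time
$\tau\le3/4$. Moreover, $M_t=\E[f_t\mid\mathcal F_t]$ is a martingale on
$[0,3/4]$, and $\Var M_t\le6ta\Var f_0$.
\end{lemma}

\begin{proof}
Given $\mathcal F_\tau$, the variables $f_\tau$ and $f_{1-a}$ have the same
distribution. This gives the first assertion and shows that
$M_t=\E[f_{1-a}\mid\mathcal F_t]=\E[f_{1-a}\mid A_t]$ is a martingale. The
variable $f_{1-a}$ is a function of the $Y_i=\max\{U_i,1-a\}$, and $A_t$ is
described by the bits $X_i=\one[U_i\le t]$. We have
$\E[X_i\mid Y_i]=\frac{t}{1-a}\one[U_i\le1-a]$, so
\[
\frac{\Var\E[X_i\mid Y_i]}{\Var X_i}=\frac{ta}{(1-t)(1-a)}\le6ta .
\]
Every function of $X_i$ is affine, so Witsenhausen's inequality applies. \qed
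\end{proof}

\section{Connection between the First Bin and the Number of Bins}\label{sec:first}

Sizes play no role in this section. A \emph{monotone rule} is a family
$\mathcal C$ of subsets of $[N]$ that is closed under taking supersets, contains
$[N]$, and does not contain $\emptyset$. The associated algorithm closes its bin
as soon as the content belongs to $\mathcal C$, and continues with an empty bin.

Let $K(w)$ be the number of bins closed on a sequence $w$ of distinct items. This
is the largest number of disjoint blocks of consecutive entries of $w$ that belong
to $\mathcal C$. Hence $K(w)$ is invariant under reversal and does not decrease
when an item is inserted. We write $K=K(\sigma(L))$, and $K(y,t]$ for the value on
the items arriving in $(y,t]$. Let $T_j$ be the number of items in the $j$-th bin.

\begin{theorem}\label{thm:first}
Every monotone rule satisfies
\[
\frac{N+1}{\E[T_1]}-1\;\le\;\E[K]\;\le\;\frac{N+1}{\E[T_1]}+1 .
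\]
The lower bound is attained if $\mathcal C$ consists of all sets that meet $[k]$.
\end{theorem}

Let $\tau$ be the time at which the first bin is closed, and put
\[
G(t)=\Prob[\tau>t],\qquad \mu=\E[\tau]=\frac{\E[T_1]}{N+1},\qquad
\nu=\frac1\mu-1>0 .
\]
The theorem states that $\nu\le\E[K]\le\nu+2$. For the upper bound we need a tail
estimate and an exact identity.

\begin{lemma}\label{lem:tail}
If $\varphi:[0,1)\to[0,\infty)$ is non-decreasing, then
\[
\int_0^1\varphi(t)G(t)\,dt\le\int_0^1\varphi(t)(1-t)^\nu\,dt .
\]
\end{lemma}

\begin{proof}
Condition on a set $A_y$ with $\tau>y$. Then $(\tau-y)/(1-y)$ is the closing time
in a process where the items of $A_y$ are present from the start and all others
arrive at independent uniform times in $(0,1]$. Giving the items of $A_y$ uniform
times as well can only delay the closing. Hence
$\Psi(y):=\int_y^1G\le\mu(1-y)G(y)$. Since $\Psi'=-G$, the function
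$\Psi(y)(1-y)^{-1/\mu}$ is non-increasing. Therefore
\[
\Psi(y)\le\mu(1-y)^{1/\mu}=\int_y^1(1-t)^\nu\,dt .
\]
This is the claim for the indicator of $(y,1)$. Up to a null set, $\varphi$ is a
non-negative mixture of such indicators. \qed
\end{proof}

\begin{lemma}\label{lem:identity}
We have $\int_0^1\E\big[\one[\tau>t]\,(1+K(t,1])\big]\,dt=1$.
\end{lemma}

\begin{proof}
Take an order of $[N]$ and one of the $N+1$ positions at which it can be cut.
Write the order as $puv$, where $p$ consists of the bins closed before the cut,
$u$ is the content of the open bin at the cut, and $v$ is the rest. Map it to
$(u,pv,k)$, where $k$ is the number of bins in $p$.

This is a bijection onto the triples $(u,w,k)$ such that $uw$ is an order of
$[N]$, the items of $u$ do not close a bin, and $0\le k\le K(w)$. The inverse
inserts $u$ after the $k$-th bin of $w$ and cuts after $u$. Dividing the number of
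triples by $N!$ gives
\[
\sum_{j=0}^N\E\big[\one[T_1>j]\,(1+K(\text{the last $N-j$ items}))\big]=N+1 .
\]
The claim follows because each spacing has mean $1/(N+1)$ and is independent of
the order. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:first}]
We begin with the lower bound. Condition on $K=k$, where $k\ge1$. Permuting the
closed bins is a bijection on the orders with $K=k$. So $T_1,\dots,T_k$ have the
same conditional mean.

Let $R$ be the number of items after the $k$-th bin. The sequence $w$ after the
first $k-1$ bins has $K(w)=1$, and so has its reversal. Reversing $w$ is thus
another bijection on these orders. The last $R$ items do not close a bin, so after
the reversal the $k$-th bin has at least $R+1$ items. It follows that
$\E[R+1\mid K=k]\le\E[T_1\mid K=k]$. From $T_1+\dots+T_k+R=N$ we obtain
\begin{equation}\label{eq:cond}
\frac{N+1}{k+1}\le\E[T_1\mid K=k]\le\frac Nk .
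\end{equation}
By Jensen's inequality, $\mu\ge\E[1/(K+1)]\ge1/(\E[K]+1)$, that is,
$\E[K]\ge\nu$. If $\mathcal C$ consists of the sets that meet $[k]$, then $K=k$
and $\mu=1/(k+1)$, so equality holds.

For the upper bound, wrap $(0,1]$ into a circle and choose an independent uniform
arc of length $1-t$. On average it contains $(1-t)\E[K]$ closing times. All the
corresponding bins, except possibly the first, lie inside the arc. Since rotations
preserve the distribution of the arrival times,
\[
1+\E\big[K(t,1]\big]\ge(1-t)\E[K].
\]
Both $\one[\tau>t]$ and $\E[K(t,1]\mid A_t]$ are non-increasing functions of
$A_t$. Lemma~\ref{lem:identity} and Harris's inequality therefore give
\[
1\ge\int_0^1G(t)\big(1+\E[K(t,1]]\big)\,dt\ge\E[K]\int_0^1(1-t)G(t)\,dt .
\]
By Lemma~\ref{lem:tail} with $\varphi(t)=t$, the last integral is at least
$\frac1{\nu+1}-\frac1{(\nu+1)(\nu+2)}=\frac1{\nu+2}$. \qed
\end{proof}

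\section{The Replacement Gap of Dual Next-Fit}\label{sec:dnf}

Let $T^F$ be the number of independent samples from $F$ needed to cover one bin.
Put $h=N/\E[T^F]$ and $\theta=1/h$. In the notation of~\cite{FR16},
$h=N\pi_F(c)$, where $\pi_F(c)$ is the stationary probability of the closed state.

\begin{theorem}\label{thm:dnf}
Every list $L$ satisfies
\[
h-3<\E[\DNF(\sigma(L))]\le h+2
\qquad\text{and}\qquad
|\operatorname{gap}(\DNF,L)|<3 .
\]
\end{theorem}

If $s(L)\ge1$, then $\DNF$ follows the monotone rule $\{B:s(B)\ge1\}$, and we use
the notation of Section~\ref{sec:first}. It remains to compare the two models on a
single bin. A sampled bin may contain many repeated items, so the models need not
be close in total variation. We use a potential function instead.

\begin{lemma}\label{lem:onebin}
If $s(L)\ge1$, then $\nu\le h\le\nu+1+\sqrt{\pi h/(2\nu)}$.
\end{lemma}

\begin{proof}
Let $N\cdot u(g)$ be the expected number of independent samples needed to reach
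total size at least $g$. Thus $u(g)=0$ for $g\le0$, and $u(1)=\theta$. Put
$q_i(g)=u(g)-u(g-x_i)$. For $0<g\le1$ we have
\[
\theta\ge q_1(g)\ge\dots\ge q_N(g)\ge0\qquad\text{and}\qquad\sum_iq_i(g)=1,
\]
where the equation follows by conditioning on the first sample.

Now run the random-order process and let $g_t=1-s(A_t)$. The quantity $u(g_t)$
falls from $\theta$ to $0$, and the arrival of item $i$ at time $t$ lowers it by
$q_i(g_{t-})$. With $W_t=\sum_{i\in A_t}q_i(g_t)$ this yields
\begin{equation}\label{eq:theta}
\theta=\int_0^1\frac{\E\big[\one[\tau>t](1-W_t)\big]}{1-t}\,dt .
\end{equation}
Since $W_t\ge0$, Lemma~\ref{lem:tail} gives
$\theta\le\int_0^1(1-t)^{\nu-1}dt=1/\nu$. Hence $\nu\le h$.

For the other bound, fix $t\in(0,1)$ and $\lambda>0$, and let
$Q=\max_k(Z_k-\lambda k)\ge0$. If $\tau>t$, then \eqref{eq:abel} gives
$W_t-t\le\lambda+\theta Q$. As a function of $A_t$, the variable $Q$ is
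non-decreasing and $\one[\tau>t]$ is non-increasing. By Harris's inequality and
Lemma~\ref{lem:Z},
\[
\E\big[\one[\tau>t](W_t-t)\big]\le
G(t)\Big(\lambda+\frac{\theta t(1-t)}{2\lambda}\Big).
\]
For the best $\lambda$ the right side is $G(t)\sqrt{2\theta t(1-t)}$. We subtract
\eqref{eq:theta} from $\mu=\int_0^1G$ and apply Lemma~\ref{lem:tail} again:
\[
\mu-\theta\le\sqrt{2\theta}\int_0^1\sqrt{\frac t{1-t}}\;G(t)\,dt
\le\sqrt{2\theta}\;\frac{\Gamma(3/2)\,\Gamma(\nu+1/2)}{\Gamma(\nu+2)}
\le\mu\sqrt{\frac{\pi\theta}{2\nu}} .
\]
The last step uses $\Gamma(\nu+2)=\Gamma(\nu+1)/\mu$ and the log-convexity bound
$\Gamma(\nu+1/2)^2\le\Gamma(\nu)\Gamma(\nu+1)=\Gamma(\nu+1)^2/\nu$. Dividing by
$\mu\theta$ completes the proof. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:dnf}]
Write $K=\DNF(\sigma(L))$. Wald's equation gives $\E[T^F]\,s(L)/N\ge1$, so
$h\le s(L)$. If $s(L)<1$, then $K=0$ and $h<1$, and the first claim holds.
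Otherwise, Theorem~\ref{thm:first} and Lemma~\ref{lem:onebin} give
$\E[K]\le\nu+2\le h+2$.

Suppose that $\E[K]\le h-3$. A covered bin has level less than $2$, so
$K>(s(L)-1)/2\ge(h-1)/2$ for every order. This forces $h>5$, and hence $K\ge3$ for
every order. By \eqref{eq:cond} we get $\mu<1/3$, that is, $\nu>2$. On the other
hand, $h\ge\E[K]+3\ge\nu+3$. Since $(h-\nu-1)/\sqrt h$ increases with $h$,
Lemma~\ref{lem:onebin} implies
\[
\frac2{\sqrt{\nu+3}}\le\sqrt{\frac\pi{2\nu}} .
\]
This means $\nu\le3\pi/(8-\pi)<2$, a contradiction.

For the second claim it suffices to show $h-1<\E[\DNF(I_N(F))]\le h$. The upper
bound holds because $\E[\DNF(I_n(F))]$ is superadditive in $n$ and grows at rate
$1/\E[T^F]$. For the lower bound, continue sampling until one more bin is covered.
Wald's equation then gives $(\E[\DNF(I_N(F))]+1)\,\E[T^F]>N$. \qed
\end{proof}

\begin{corollary}
Every list satisfies $\E[\DNF(\sigma(L))]>\AECR(\DNF)\cdot\OPT(L)-3$.
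\end{corollary}

\begin{proof}
As $j\to\infty$, the sample $I_{jN}(F)$ contains $(1-o(1))j$ disjoint copies of
$L$ in expectation, and $\DNF$ covers $(1+o(1))jh$ bins in expectation. Hence
$\AECR(\DNF)\cdot\OPT(L)\le h$. \qed
\end{proof}

\section{The Replacement Gap of Next-Fit}\label{sec:nf}

\begin{theorem}\label{thm:nf}
There is an absolute constant $C$ such that $|\operatorname{gap}(\NF,L)|\le C$ for
every list $L$.
\end{theorem}

The bins of $\NF$ cannot be permuted freely, because the first item of a bin must
not fit into the previous one. We will mark some bins in such a way that the
stretches between marks can be permuted. One such stretch then takes over the role
of the first bin.

We redefine $K$, $h$, $\theta$ and $q_i$ for this section. An item $i$ arriving at
level $\ell$ causes an \emph{overflow} if $\ell+x_i>1$. The new level
$\ell\oplus x_i$ is $x_i$ in that case and $\ell+x_i$ otherwise. Let $K(\ell,w)$
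count the overflows on $w$ from initial level $\ell$, so that $\NF(w)=K(0,w)+1$.
Since $\NF$ cuts its input into the fewest possible consecutive blocks of total
size at most $1$, the value $K(\ell,w)$ is non-decreasing in $\ell$, and
\begin{equation}\label{eq:start}
K(0,w)\le K(\ell,w)\le K(0,w)+1 .
\end{equation}
We also have the usual bounds $s(w)-1\le K(0,w)\le2s(w)$.

By \eqref{eq:start}, $K(0,\cdot)$ is superadditive and $K(0,\cdot)+1$ is
subadditive. So the limit $h=N\lim_n\E[K(0,I_n(F))]/n$ exists and satisfies
\[
h\le\E[\NF(I_N(F))]\le h+1,\qquad s(L)\le h\le2s(L).
\]
Put $\theta=1/h$. We may assume that $h$ exceeds any given constant, because
otherwise both expectations in the theorem are bounded. Let $\ell_t$ be the level
and $K_t$ the number of overflows after all arrivals up to time $t$. By
\eqref{eq:start}, $\E[K_1]=4\E[K_{1/4}]+O(1)$. Our goal is therefore
\begin{equation}\label{eq:goal}
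\E[K_{1/4}]=h/4+O(1).
\end{equation}

\subsection{A Potential Function}

\begin{lemma}\label{lem:pot}
There are a function $v$ from levels to $[0,1]$ with $v(0)=0$ and a process $e_t$
with $\E[e_t^2]=O(ht)$ such that
\[
K_t+v(\ell_t)-ht+\int_0^te_y\,dy
\]
is a martingale on $[0,3/4]$. Moreover, $\Var K_{1/4}=O(h)$.
\end{lemma}

\begin{proof}
Only finitely many levels can arise from samples of $F$. The functions
$V_n(\ell)=\E[K(\ell,I_n(F))]$ satisfy
\[
V_{n+1}(\ell)=\frac1N\sum_i\big(\one[\ell+x_i>1]+V_n(\ell\oplus x_i)\big).
\]
Let $v$ be a limit point of the Ces\`aro means of $V_n-V_n(0)$. It is
non-decreasing, and by \eqref{eq:start} it takes values in $[0,1]$. Put
\[
q_i(\ell)=\one[\ell+x_i>1]+v(\ell\oplus x_i)-v(\ell).
\]
Averaging the recursion gives $\sum_iq_i(\ell)=h$. The properties of $v$ give
$2\ge q_1(\ell)\ge\dots\ge q_N(\ell)\ge0$.

When item $i$ arrives, $K_t+v(\ell_t)$ jumps by $q_i(\ell_{t-})$. Its drift is
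thus $\sum_{i\notin A_t}q_i(\ell_t)/(1-t)=h-e_t$, where
\[
e_t=\frac1{1-t}\Big(\sum_{i\in A_t}q_i(\ell_t)-th\Big).
\]
We have $\sum_k(q_k-q_{k+1})(k+h)\le3h$. So for $t\le3/4$, equation
\eqref{eq:abel} gives $|e_t|\le12h\max_k|Z_k|/(k+h)$, and Lemma~\ref{lem:Z} yields
$\E[e_t^2]=O(ht)$.

Since $\sum_iq_i^2\le2h$, the martingale has variance $O(h)$ at time $1/4$. The
integral of $e_y$ has second moment $O(h)$ as well. This proves the last claim.
\qed
\end{proof}

\subsection{Marked Bins}

The following lemma is the heart of the proof.

\begin{lemma}\label{lem:regen}
After adding independent coin tosses to the history, there are stopping times
$\tau_1\le\tau_2\le3/4$ with the following properties.
\begin{enumerate}
\item[(a)] $\Prob[\tau_2>t]=O(e^{-cht})$ for an absolute constant $c>0$.
\item[(b)] $K_{\tau_2}>K_{\tau_1}$ with probability $1-O(\theta)$.
\item[(c)] Consider the pair formed by $\ell_{\tau_j}$ and the window
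$(\tau_j,\tau_j+1/4]$. Its distributions for $j=1$ and $j=2$ have total variation
distance $O(\theta)$.
\end{enumerate}
\end{lemma}

Fix $r=\lfloor h/2000\rfloor$, $b=100\theta$, $\epsilon=1/250$ and
$R=2560/\epsilon$. Call a set of items \emph{light} if its total size is at most
$1-x_r$, and \emph{heavy} otherwise. We are in \emph{Case A} if the items of a
window of length $\epsilon\theta$ form a light set with probability at least
$1/2$. Otherwise we are in \emph{Case B}. The case depends only on $L$.

For a bin $B$, let $J(B)=\{i:s(B)+x_i>1\}$. This set has the form $[k]$. The first
bin is never marked. A bin $B'$ whose predecessor $B$ has $J(B)=[k]$ is treated as
follows.
\begin{itemize}
\item In Case A, put $\alpha(B)=k\,\one[k\ge2r]$ and
$\beta(B')=\min_{2r\le j\le N}|B'\cap[j]|/j$. When $B'$ is closed, we mark it with
probability $\alpha(B)\beta(B')/|B'\cap[k]|\le1$. For the last bin, the coin is
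tossed at time $1$.
\item In Case B, put $\alpha(B)=\one[k\ge r]$ and $\beta(B')=|B'\cap[r]|$. We mark
$B'$ if $k\ge r$ and its first item lies in $[r]$.
\end{itemize}
Let $B_1,\dots,B_n$ be a partition of $[N]$ into non-empty sets of total size at
most $1$. In both cases, the probability that $\NF$ produces this sequence of bins
with prescribed marks is
\begin{equation}\label{eq:product}
\frac{|B_1|!}{N!}\prod_{j=2}^n(|B_j|-1)!\;\kappa_j,
\end{equation}
where
\[
\kappa_j=
\begin{cases}
\alpha(B_{j-1})\beta(B_j)&\text{if $B_j$ is marked,}\\
|B_j\cap J(B_{j-1})|-\alpha(B_{j-1})\beta(B_j)&\text{otherwise.}
\end{cases}
\]
The factor at a mark splits into two parts, and this will allow us to permute the
stretches between marks.

To show that marks are frequent, we use three properties of a window. Each has
probability $\Omega(1)$.

\paragraph{Property $\mathcal E_0$.} A window of length $b$ has total size more
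than $2$ and contains no item of $[2r]$.

The total size has mean $b\,s(L)\ge50$, and its variance is at most its mean. An
item of $[2r]$ occurs with probability at most $2rb\le0.1$. By Chebyshev's
inequality, $\Prob[\mathcal E_0]\ge0.87$.

\paragraph{Property $\mathcal E_1$.} A window of length $b$ contains an item of
$Y=\{r+1,\dots,2r\}$.

This has probability at least $1-e^{-rb}=\Omega(1)$.

\paragraph{Property $\mathcal E_2$ in Case A.} A window of length $b$ satisfies
$\mathcal E_0$. The items in its initial part of length $\epsilon\theta$ form a
light set, and at least $\epsilon\theta k/2$ of them lie in $[k]$ whenever
$Rh\le k\le N$.

If the last condition fails, then $|Z_k|\ge\epsilon\theta(k+Rh)/4$ for some $k$,
where $t=\epsilon\theta$. By Lemma~\ref{lem:Z} with $H=Rh$, this has probability
at most $256/(\epsilon R)=0.1$. So $\Prob[\mathcal E_2]\ge0.5-0.13-0.1>1/4$.

\paragraph{Property $\mathcal E_2$ in Case B.} Consider a window of length
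$\theta$. Call an offset $y\in(\epsilon\theta,\theta]$ \emph{good} if the items
outside $[r]$ with offsets in $(y-\epsilon\theta,y)$ form a heavy set. We require
that the good offsets have measure at least $\theta/5$, that the items of the
window outside $[r]$ have total size at most $10$, and that the window contains
exactly one item of $[r]$.

Each offset is good with probability at least $1/2-r\epsilon\theta$. So the
expected measure is at least $0.49\theta$, and the first requirement has
probability at least $0.29$. The second fails with probability at most
$\theta s(L)/10\le0.1$. The third is independent of both and has probability
$r\theta(1-\theta)^{r-1}=\Omega(1)$.

\medskip
Let $M^j_t$ be the probability, given $\mathcal F_t$, that the window starting at
$t$ satisfies $\mathcal E_j$. Let $\zeta$ be the first time at which
$M^j_t\le M^j_0/2$ for some $j$, or $3/4$ if this is earlier. All three windows
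have length $O(\theta)$. By Lemma~\ref{lem:window} and Doob's inequality,
\begin{equation}\label{eq:zeta}
\Prob[\zeta<3/4]=O(\theta).
\end{equation}

\begin{lemma}\label{lem:marks}
For every $t$, given $\mathcal F_t$, the following has probability $\Omega(1)$:
either $\zeta\le t+2b$, or some marked bin is opened and closed during $(t,t+2b]$.
\end{lemma}

\begin{proof}
We may assume $\zeta>t$ and $t+2b<3/4$.

\emph{Case B.} With probability $\Omega(1)$ the window $(t,t+\theta]$ satisfies
$\mathcal E_2$. Condition on this, on the identity of its item $z\in[r]$, and on
its other items and their offsets. The offset of $z$ is still uniform. Without
$z$, the window would cause at most $21$ overflows. Discard the good offsets that
follow one of these overflows within time $\epsilon\theta$. The remaining ones
have measure at least $\theta/5-21\epsilon\theta>\theta/10$, and at each of them
the level exceeds $1-x_r$. If $z$ arrives at such an offset, it opens a marked
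bin. At time $t+\theta$, either $\zeta$ has occurred, or the next window satisfies
$\mathcal E_0$ with probability $\Omega(1)$. That event forces an overflow, so the
marked bin is closed by time $t+2b$.

\emph{Case A.} Let $\rho$ be the time of the first overflow after $t$, and let
$J(B)=[k]$ for the bin $B$ that it closes. If $(t,t+b]$ satisfies $\mathcal E_0$,
then $\rho\le t+b$ and $k\ge2r$. So these two inequalities hold with probability
$\Omega(1)$. Assume them, and condition on $\rho$ and on the history strictly
before $\rho$. We may assume $\zeta\ge\rho$. Let $S$ be the set of items that have
not arrived before $\rho$.

Suppose the items of $S$ had independent uniform times in $(\rho,1]$. Then the
window $(\rho,\rho+b]$ would satisfy $\mathcal E_j$ with probability
$M^j_{\rho-}=\Omega(1)$. For $j=1$ this probability is at most $4b|Y\cap S|$, so
$|Y\cap S|=\Omega(h)$.

Let $\E_S$ refer to the following experiment. A uniform item $z\in S$ opens a bin
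$B'$ at time $\rho$, and the other items arrive at independent uniform times in
$(\rho,1]$. The true continuation of the process is this experiment conditioned on
$z\in[k]$. Let $\chi$ indicate that $B'$ is closed by time $\rho+b$. Given the set
$B'$ and $\chi$, the item $z$ is uniform in $B'$. Also, for $2r\le j\le N$ we have
$\beta(B')=0$ if $B'$ misses $[j]$. Hence
\[
P:=|S|\;\E_S\Big[\frac{\one[z\in[j]]\,\beta(B')\,\chi}{|B'\cap[j]|}\Big]
=|S|\;\E_S\Big[\frac{\beta(B')\,\chi}{|B'|}\Big]
\]
is the same for all such $j$ (with $0/0=0$). Taking $j=k$, we see that $B'$ is
marked and closed by time $\rho+b$ with probability $kP/|S\cap[k]|\ge P$.

To bound $P$, take $j=2r$ and condition on $z=i$ for some $i\in Y\cap S$. Give $i$
an additional fictitious uniform time in $(\rho,1]$. With probability $\Omega(1)$
the resulting window $(\rho,\rho+b]$ satisfies $\mathcal E_2$, and then it does
not contain $i$. In this event $\chi=1$ and $B'\cap[2r]=\{i\}$. Since
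$x_i\le x_r$, the bin $B'$ contains the whole light initial part of the window.
Hence $\beta(B')\ge\min\{\theta/R,\epsilon\theta/2\}$. Summing over $i$ gives
$P=\Omega(|Y\cap S|\,\theta)=\Omega(1)$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:regen}]
Let $\xi_j$ be the closing time of the $j$-th marked bin, or $\infty$ if there is
none. Put $\tau_j=\min\{\xi_j,\zeta\}$.

Apply Lemma~\ref{lem:marks} to consecutive intervals of length $2b$. It shows that
the following has probability $O(e^{-chy})$: we have $\zeta>t+y$, and fewer than
two marked bins are opened and closed in $(t,t+y]$. For $t=0$ this is (a).
Together with \eqref{eq:zeta}, it also shows that the event
\[
\mathcal G=\{\zeta=3/4,\ \xi_2\le1/4,\ \text{at least two marked bins are opened
after time }1/2\}
\]
has probability $1-O(\theta)$. This gives (b).

For (c), cut the sequence of bins in front of every marked bin. This yields
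stretches $D_0,D_1,\dots,D_m$. If $m\ge3$, rearrange them as
\[
D_0,\;D_2,\dots,D_{m-1},\;D_1,\;D_m ,
\]
and otherwise change nothing. This is a bijection on marked bin sequences, and by
\eqref{eq:product} it preserves probabilities.

We extend the rearrangement to the whole process. Given the marked bin sequence,
the orders inside the bins are independent. The distribution of each depends only
on the bin, its mark and its predecessor. We keep the order in every bin whose
predecessor is unchanged, and draw it afresh in the others. Every item keeps the
spacing that precedes its arrival. The rearranged process then has the same
distribution as the original one.

On $\mathcal G$ we have $m\ge4$, and $D_{m-1}$ begins after time $\xi_2+1/4$.
Apart from the first bin of $D_2$, all bins of $D_2,\dots,D_{m-1}$ keep their
predecessors. So the level and the window at time $\xi_2$ in the original process
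equal those at time $\xi_1$ in the rearranged process, and the latter time is at
most $1/4$. By \eqref{eq:zeta}, the rearranged process also has $\zeta=3/4$ with
probability $1-O(\theta)$. This coupling proves (c). \qed
\end{proof}

\subsection{From One Stretch to the Whole List}

\begin{proof}[Theorem~\ref{thm:nf}]
Let $\Delta=\E[\tau_2-\tau_1]$ and $d=\E[K_{\tau_2}-K_{\tau_1}]$. For any process
$X_t$ with $\E[X_t^2]=O(ht)$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:regen}(a) give
\begin{equation}\label{eq:cs}
\E\int_{\tau_1}^{\tau_2}|X_t|\,dt
=O\Big(\int_0^\infty\sqrt{ht}\;e^{-cht/2}\,dt\Big)=O(\theta).
\end{equation}
Stop the martingale of Lemma~\ref{lem:pot} at $\tau_1$ and at $\tau_2$. By
Lemma~\ref{lem:regen}(c), the two expected values of $v$ differ by $O(\theta)$.
With \eqref{eq:cs} for $X_t=e_t$ we obtain
\begin{equation}\label{eq:d}
d=h\Delta+O(\theta).
\end{equation}
Lemma~\ref{lem:regen}(b) gives $d\ge1-O(\theta)$. Since $h$ is large,
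$\Delta\ge\theta/2$.

We now take expectations on both sides of the identity
\begin{equation}\label{eq:shift}
\int_{\tau_1}^{\tau_2}(K_{t+1/4}-K_t)\,dt
=\int_0^{1/4}(K_{\tau_2+y}-K_{\tau_1+y})\,dy .
\end{equation}
For the right side, let $w_j$ be the sequence arriving in $(\tau_j,\tau_j+y]$. By
\eqref{eq:start},
\[
K_{\tau_j+y}=K_{\tau_j}+K(0,w_j)+\delta(\ell_{\tau_j},w_j)
\]
for a fixed function $\delta$ with values in $\{0,1\}$. By
Lemma~\ref{lem:window}, $K(0,w_1)$ and $K(0,w_2)$ have exactly the same mean. By
Lemma~\ref{lem:regen}(c), the means of the two terms $\delta$ differ by
$O(\theta)$. So the right side of \eqref{eq:shift} has mean $d/4+O(\theta)$.

For the left side, apply Lemma~\ref{lem:window} to $f=K(0,\cdot)$ with $a=1/4$.
Then $M_0=\E[K_{1/4}]$, and Lemma~\ref{lem:pot} gives $\Var M_t=O(ht)$. The
integrand differs from $f_t$ by at most $1$, and the event $\tau_1\le t<\tau_2$
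belongs to $\mathcal F_t$. By \eqref{eq:cs} for $X_t=M_t-M_0$, the left side has
mean
\[
\E\int_{\tau_1}^{\tau_2}M_t\,dt+O(\Delta)
=\Delta\,\E[K_{1/4}]+O(\theta)+O(\Delta).
\]
We equate the two means, insert \eqref{eq:d}, and divide by $\Delta\ge\theta/2$.
This gives \eqref{eq:goal}. \qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}

For $\DNF$ and $\NF$, the expected number of bins on any shuffled list is
determined, up to a constant, by the Markov chain of the induced distribution. We
have not found the best constants. For $\DNF$ the supremum of
$|\operatorname{gap}(\DNF,L)|$ lies between $1/2$ and $3$, and our constant for
$\NF$ is large. We also do not know whether the term $+1$ in the upper bound of
Theorem~\ref{thm:first} can be dropped.

All our proofs use that the initial level changes the outcome by at most one bin.
It would be interesting to determine the replacement gap of algorithms with
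several open bins, such as bounded-space Best-Fit.

\appendix
\section{Three Known Inequalities}\label{app}

\paragraph{Harris's inequality~\cite{Harris}.}
Let $A\subseteq[N]$ contain the elements independently. Two real functions of $A$
that are both non-decreasing, or both non-increasing, have non-negative
covariance. If they are monotone in opposite directions, the covariance is
non-positive.

\paragraph{Kingman's inequality~\cite{Kingman}.}
Let $(S_k)$ be a random walk with $S_0=0$ whose steps are i.i.d.\ with mean
$-\lambda<0$ and finite variance $V$. Then $\E[\sup_kS_k]\le V/(2\lambda)$.

\paragraph{Witsenhausen's inequality~\cite{Witsenhausen}.}
Let $(X_i,Y_i)$, $1\le i\le N$, be independent pairs. Suppose that
$\Var\E[\varphi(X_i)\mid Y_i]\le\gamma\Var\varphi(X_i)$ for all $i$ and all
square-integrable $\varphi$, that is, each pair has maximal correlation at most
$\sqrt\gamma$. Then the vectors $X$ and $Y$ also have maximal correlation at most
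$\sqrt\gamma$. In particular, $\Var\E[f(Y)\mid X]\le\gamma\Var f(Y)$ for every
square-integrable $f$.

\end{document}
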